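\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fE}{\bar{\mathcal{E}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Sharp Meta Optimality for Demographic Parity Constrained Regression via Slope-Constrained Post-Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the minimax error of regression under demographic parity with that of conventional regression on the same model. Fukuchi (2025) bounded the former by $CL^2$ times the latter, where $L$ is the Lipschitz constant of the transport maps to the barycenter, plus a nonparametric term governed by the entropy of these maps. We prove the sharp form of this meta-theorem. The leading factor is exactly $L^2$, and no entropy or structural assumption on the model is needed. Under the same Poincar\'e inequality, the additional term is of order $\ln(n)/n$, with a constant independent of $L$ and of the number of groups. The bound is attained by post-processing any regressor with a convex quadratic program. We also prove a reverse inequality with an exact leading factor, and show that the remainders of both inequalities are optimal in order.
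\end{abstract}

\section{Introduction}
A regressor satisfies demographic parity when its predictions have the same distribution in every social group. Under the squared loss, the best such regressor is obtained by transporting each group's Bayes-optimal predictions to their Wasserstein barycenter~\cite{chzhen20,legouic20}. This suggests a post-processing approach: learn a conventional regressor, then learn one monotone correction per group.

Whether this approach is statistically optimal was first studied in specific linear models~\cite{chzhen22,fukuchi23}. Fukuchi~\cite{fukuchi25} then proposed a meta-theorem, which relates the fair minimax error $\fE$ of a general model $\cP$ to the conventional minimax errors $\cE$ of its group-wise models $\cP_s$. With group weights $w_s$, sample sizes $n_s$, total size $|n|$, and $\tilde n=\min_s n_s/w_s$, it states that
\begin{equation}\label{eq:old}
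\cE_{|n|}(\cP_1)\le\fE_n(\cP)\le C\Big(L^2\sum_s w_s\cE_{n_s}(\cP_s)+\Big(\frac{\tilde n}{\ln\tilde n}\Big)^{-\alpha/(\alpha+\beta)}\Big).
\end{equation}
The transport maps are assumed to be $L$-bi-Lipschitz and to have approximation and entropy exponents $(\alpha,\beta)$. The laws of the Bayes-optimal predictions must satisfy a Poincar\'e inequality, and $\cP$ must satisfy product, permutation and convexity conditions.

Three gaps remain in \eqref{eq:old}. The two sides have different orders when the maps are rough and the regression functions are smooth. The unspecified constant $C$ leaves open how much fairness can amplify the regression error. Finally, the lower bound pools all observations, so it misses the cost of learning each group separately. We address all three.

\paragraph{Our contributions}
({\bfseries Sharp meta-optimality}) If the slopes of the transport maps lie in $[\Lambda^{-1},L]$, then the fair minimax error lies between $\Lambda^{-2}$ and $L^2$ times the conventional one, up to explicit remainders and a held-out sample (Theorem~\ref{thm:main}). The complexity of the maps plays no role.

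({\bfseries Post-processing with the optimal constant}) We introduce a quadratic program whose output is an $L$-Lipschitz function of the entire vector of predictions. It therefore amplifies the error of any base regressor by at most the factor that the true transport maps would guarantee (Corollary~\ref{cor:oracle}).

({\bfseries Optimality of every term}) Both leading factors are attained. We also determine the worst-case order of both remainders. For the upper bound we do so under every $L^p$-Poincar\'e inequality, and with no such inequality (Theorem~\ref{thm:sharp}).

Proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph{Notations}
We write $[M]=\{1,\dots,M\}$, $a_:$ for a family $(a_s)_{s\in[M]}$, and $Dg$ for the derivative of $g$. The inner product and norm of $L^2(0,1)$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. The exponent conjugate to $p$ is $p'$. The letters $n$ and $m$ denote vectors of group-wise sample sizes, and $|n|=\sum_s n_s$.

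\section{Problem Setup and Preliminaries}
\subsection{Fair Regression Problems}
We use the setting of \cite{fukuchi25}, with the bounded outcomes rescaled to $[0,1]$. There are $M\ge2$ groups with known weights $w_s>0$ that sum to one, and $w_{\min}=\min_sw_s$. In group $s$, the pair $(X^{(s)},Y^{(s)})\in\mathcal X\times[0,1]$ has law $\mu_s$, and the feature has law $\mu_{X,s}$. The Bayes-optimal regressor is $f^*_s(x)=\E[Y^{(s)}\mid X^{(s)}=x]$. We call $f_s^*(X^{(s)})$ the \emph{true score} and denote its law by $\nu_s$. As in \cite{fukuchi25}, each $\nu_s$ is assumed to have a density. A model $\cP$ is a set of tuples $\mu_:$, and $\cP_s=\{\mu_s:\mu_:\in\cP\}$. The learner receives $n_s$ independent observations from each $\mu_s$ and returns functions $f_s:\mathcal X\to[0,1]$.

\paragraph{Fairness}
A regressor $f_:$ satisfies demographic parity if the law of $f_s(X^{(s)})$ does not depend on $s$. An algorithm is \emph{consistently fair} if its output converges in probability to such a regressor as all sample sizes grow.

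\paragraph{Accuracy}
Let $d^2(f_:,g_:)=\sum_sw_s\int(f_s-g_s)^2\,d\mu_{X,s}$. The fair Bayes-optimal regressor $\bar f^*_:$ is the regressor closest to $f^*_:$ in $d$ among those satisfying demographic parity.

\paragraph{Optimality}
The conventional and fair minimax errors are
\[
\cE_n(\cP)=\inf_{f_{n,:}}\sup_{\mu_:\in\cP}\E\,d^2(f_{n,:},f^*_:),\qquad
\fE_n(\cP)=\inf_{\bar f_{n,:}}\sup_{\mu_:\in\cP}\E\,d^2(\bar f_{n,:},\bar f^*_:).
\]
The second infimum is over consistently fair algorithms. This restriction does not change its value at a fixed $n$, since an algorithm can be redefined to output a constant at all larger sample sizes. Let $\cE_k(\cP_s)$ be the unweighted conventional minimax error of group $s$ alone with $k$ observations. Learning the groups separately gives
\begin{equation}\label{eq:separate}
\cE_n(\cP)\le\sum_sw_s\cE_{n_s}(\cP_s).
\end{equation}

\subsection{Fair Bayes-Optimal Regressors and Optimal Transport Maps}
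For bounded non-decreasing $g,h$ on $(0,1)$ and any coupling $(U,U')$ of two uniform variables, the rearrangement inequality states that
\begin{equation}\label{eq:rearr}
\E[g(U)h(U')]\le\ip{g}{h}.
\end{equation}
Consequently, the Wasserstein distance $W_2$ on the line is the $L^2$ distance between quantile functions, and sorting two vectors cannot increase their Euclidean distance.

Let $F_s$ and $Q_s$ be the distribution and quantile functions of $\nu_s$. The barycenter of $\nu_:$ has quantile function $\bar Q=\sum_sw_sQ_s$, and the optimal map from $\nu_s$ to it is $\vartheta^*_s=\bar Q\circ F_s$.
\begin{theorem}[\cite{chzhen20,legouic20}]\label{thm:bayes}
If every $\nu_s$ has a density, then $\bar f^*_s=\vartheta^*_s\circ f^*_s$ for all $s\in[M]$.
\end{theorem}

\section{Main Result}
\paragraph{Assumptions}
Since $\vartheta_s^*\circ Q_s=\bar Q$, the following assumption says that the transport maps have slopes in $[\Lambda^{-1},L]$.
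\begin{assumption}\label{asm:slope}
There are $L,\Lambda>1$ such that for all $\mu_:\in\cP$, $s\in[M]$ and $0<u<v<1$,
\[
\Lambda^{-1}\big(Q_s(v)-Q_s(u)\big)\le\bar Q(v)-\bar Q(u)\le L\big(Q_s(v)-Q_s(u)\big).
\]
\end{assumption}
Only the right inequality is a restriction, because the left one always holds with $\Lambda=1/w_{\min}$. The next assumption has parameters $p\in[1,\infty]$ and $K>0$.
\begin{assumption}\label{asm:poincare}
If $p<\infty$, then for all $\mu_:\in\cP$, $s\in[M]$ and Lipschitz $g:\mathbb R\to\mathbb R$,
\[
\inf_{c\in\mathbb R}\|g-c\|_{L^p(\nu_s)}\le K\|Dg\|_{L^p(\nu_s)}.
\]
If $p=\infty$, nothing is assumed.
\end{assumption}
The Poincar\'e assumption of \cite{fukuchi25} gives the case $p=2$, by rescaling and mollifying test functions. Define
\[
r_p(k)=\begin{cases}(\ln(ek))^{p-1}/k,&1\le p\le2,\\ k^{-1/2-1/p},&2<p\le\infty,\end{cases}
\qquad \cR_p(m)=\sum_sw_sr_p(m_s).
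\]

\paragraph{Meta-theorem}
Our main result bounds each minimax error by the other.
\begin{theorem}\label{thm:main}
Let $\cP$ satisfy Assumptions~\ref{asm:slope} and~\ref{asm:poincare}. There is a constant $C$, depending only on $p$ and $K$, such that for all sample sizes $n_s\ge0$ and $m_s\ge1$,
\begin{align}
\sqrt{\fE_{n+m}(\cP)}&\le L\sqrt{\cE_n(\cP)}+C\sqrt{\cR_p(m)},\label{eq:upper}\\
\sqrt{\fE_n(\cP)}&\ge\Lambda^{-1}\sqrt{\cE_{n+m}(\cP)}-\frac32\Big(\sum_sw_sm_s^{-2/3}\Big)^{1/2}.\label{eq:lower}
\end{align}
The $m$ additional observations in \eqref{eq:upper} may be unlabeled. Inequality \eqref{eq:lower} uses only the left inequality of Assumption~\ref{asm:slope}.
\end{theorem}
Theorem~\ref{thm:sharp} shows that the factors $L$ and $\Lambda^{-1}$ and the orders of both remainders cannot be improved in general. The theorem has the following consequences.
\begin{enumerate}
\item \emph{The entropy term disappears.} Take $p=2$ and $m=n$. Since $\ln(ex)/x$ decreases on $[1,\infty)$, we have $w_sr_2(n_s)\le\ln(en_s/w_s)/(n_s/w_s)\le\ln(e\tilde n)/\tilde n$. By \eqref{eq:separate},
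\[
\fE_{2n}(\cP)\le2L^2\sum_sw_s\cE_{n_s}(\cP_s)+2C^2M\,\frac{\ln(e\tilde n)}{\tilde n}.
\]
This remainder is polynomially smaller than that of \eqref{eq:old} whenever $\beta>0$, and it needs neither the complexity assumption nor the three structural conditions. The algorithm behind \eqref{eq:old} also uses $2n_s$ observations per group. Corollary~\ref{cor:loo} shows that $n_s+1$ suffice, at the price of a constant factor.

\item \emph{The worst-case price of fairness is exactly $L^2$.} Suppose that all groups have size $k$, that $p=2$, and that $\cE_n(\cP)\sim ck^{-\gamma}$ with $c,\gamma>0$. Taking $m_s=\lceil k/\ln k\rceil$ gives
\[
\limsup_{k\to\infty}\frac{\fE_n(\cP)}{\cE_n(\cP)}\le L^2\quad\text{if }\gamma<1,\qquad
\liminf_{k\to\infty}\frac{\fE_n(\cP)}{\cE_n(\cP)}\ge\Lambda^{-2}\quad\text{if }\gamma<\tfrac23.
\]
For $\gamma<1/2$, no Poincar\'e inequality is needed.

\item \emph{The same quantity appears on both sides.} Both inequalities involve the joint conventional error of $\cP$, and their constants do not depend on $M$ or $w_:$. They thus remain informative for many groups or unbalanced groups, where the pooled error $\cE_{|n|}(\cP_1)$ can be much smaller.
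\end{enumerate}

\paragraph{Illustrative Example}
Let $\mathcal X=[0,1]$, let the outcomes be binary, and fix $M$. Each group, independently of the others, may have any feature density with values in $[1/2,2]$, and any regression function with $1/8\le Df^*_s\le1/2$ in a sufficiently large H\"older ball of order $\zeta>1$. Then $1/16\le DQ_s\le1$, so the assumptions hold with $L=\Lambda=16$ and $p=1$. The feature densities have no smoothness, so the transport maps are merely Lipschitz. With $k$ observations per group, the complexity $(\alpha,\beta)=(2,1)$ of Lipschitz maps gives the upper bound $(k/\ln k)^{-2/3}$ in \eqref{eq:old}. The conventional rate is $k^{-2\zeta/(2\zeta+1)}$~\cite{tsybakov09}. Hence \eqref{eq:upper} and the pooled lower bound (Remark~\ref{rem:pooled}) give the faster, exact order
\[
\fE_n(\cP)\asymp k^{-2\zeta/(2\zeta+1)}.
\]
Likewise, in the compositional example of \cite{fukuchi25}, the term coming from the Sobolev smoothness of the maps can be deleted.

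\section{Optimal Algorithm and Upper Bound}\label{sec:upper}
If the maps $\vartheta^*_:$ were known, applying them to a base regressor would multiply its error by at most $L$. The difficulty is that they must be learned from the outputs of that same inaccurate regressor. Bounding the two sources of error separately counts the regression error several times. We instead design a procedure that is $L$-Lipschitz as a whole.

\paragraph{Barycenter estimation}
Fix $\lambda\in[0,1)$. Given scores $V_{s,1},\dots,V_{s,m_s}\in[0,1]$, let $\hat Q_s$ be their empirical quantile function, and let $\hat Q=\sum_sw_s\hat Q_s$. We call the level sets of $\hat Q_s$ its \emph{cells}. Among functions $G_s:(0,1)\to\mathbb R$ that are constant on each cell of $\hat Q_s$, and with $\bar G=\sum_sw_sG_s$, solve
\begin{equation}\label{eq:qp}
\begin{aligned}
&\text{minimize}&&\|\bar G-\hat Q\|^2+(1-\lambda)\sum_sw_s\|G_s-\bar G\|^2\\
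&\text{subject to}&&\hat Q_s-\lambda G_s\text{ is non-decreasing for every }s.
\end{aligned}
\end{equation}
The first term keeps the barycenter in place, the second penalizes unfairness, and the constraint caps the slopes at $1/\lambda$. This is a strictly convex quadratic program with at most $|m|$ variables and constraints. By Lemma~\ref{lem:kkt}, its unique solution consists of non-decreasing functions.

Define $\vartheta_{m,s}$ at the observed scores by $\vartheta_{m,s}\circ\hat Q_s=G_s$. Interpolate linearly between them, extend by constants outside their range, and finally clip the values to $[0,1]$. The resulting map is non-decreasing, and it is $1/\lambda$-Lipschitz if $\lambda>0$. For $\lambda=0$, the objective equals $\sum_sw_s\|G_s-\hat Q\|^2$, so $G_s$ is the cell-wise average of $\hat Q$. This case is a deterministic variant of the quantile matching rule of \cite{chzhen20}.

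\paragraph{Overall algorithm}
The full procedure has three steps.
\begin{algo}\label{alg}
(1) Train a conventional regressor $f_:$ on $n_s$ labeled observations per group. (2) On $m_s$ fresh features per group, compute $V_{s,i}=f_s(X^{(s)}_i)$ and solve \eqref{eq:qp}. (3) Return $\bar f_s=\vartheta_{m,s}\circ f_s$.
\end{algo}
The analysis of Section~\ref{sec:maps} yields the following guarantee for every base regressor.
\begin{corollary}\label{cor:oracle}
Suppose Assumption~\ref{asm:poincare} holds. Fix any regressor $f_:$, and take expectations over the features of step (2). There is $C=C(p,K)$ such that:
\begin{enumerate}
\item[(i)] Under Assumption~\ref{asm:slope}, the choice $\lambda=1/L$ gives
\[
\sqrt{\E\,d^2(\bar f_:,\bar f^*_:)}\le L\,d(f_:,f^*_:)+C\sqrt{\cR_p(m)}.
\]
\item[(ii)] Without Assumption~\ref{asm:slope}, the choice $\lambda=0$ gives
\[
\sqrt{\E\,d^2(\bar f_:,\bar f^*_:)}\le2\inf_{g_:}d(g_:\circ f_:,\bar f^*_:)+d(f_:,f^*_:)+C\sqrt{\cR_p(m)},
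\]
where the infimum is over non-decreasing maps $g_s:[0,1]\to[0,1]$.
\end{enumerate}
\end{corollary}
Part (i) implies \eqref{eq:upper}. It also shows that the output converges to $\bar f^*_:$ when the base learner is consistent and all $m_s\to\infty$, so the algorithm is then consistently fair. Part (ii) needs no tuning. It gives the factor $2L+1$ when $L$ is unknown, and the leading term $2L\,d^\kappa(f_:,f^*_:)$ when the maps are only $\kappa$-H\"older with constant $L$.

Replacing the held-out scores by leave-one-out predictions avoids sample splitting. Below, $n+1$ means one more observation in each group.
\begin{corollary}\label{cor:loo}
Under the conditions of Theorem~\ref{thm:main},
$\sqrt{\fE_{n+1}(\cP)}\le3L\sqrt{\cE_n(\cP)}+C\sqrt{\cR_p(n+1)}$.
\end{corollary}
\begin{remark}[Limitation]
The optimal factor requires knowing $L$. Moreover, for $\lambda>0$, parity is guaranteed only to the accuracy of part (i), because maps of bounded slope may be unable to equalize the outputs of a poor base regressor.
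\end{remark}

\section{Transport Maps Estimation in Wasserstein Barycenter}\label{sec:maps}
\paragraph{Setup}
For each $s$, let $Z_{s,1},\dots,Z_{s,m_s}$ be i.i.d.\ from $\nu_s$. The estimator sees only perturbed scores $V_{s,i}\in[0,1]$, which may depend on all the $Z_{t,j}$ and on each other in any way. For a random array $A=(A_{s,i})$, write
\[
\|A\|_m^2=\E\sum_s\frac{w_s}{m_s}\sum_{i=1}^{m_s}A_{s,i}^2,
\]
and let $g(V)$ denote the array $(g_s(V_{s,i}))$. With $\nu_{t,k}$ the empirical measure of $k$ independent draws from $\nu_t$, put
\[
\rho_m^2=\sum_sw_s\max_{t\in[M]}\E\,W_2^2(\nu_{t,m_s},\nu_t).
\]

\paragraph{Estimation Error Bound}
We first bound the error at the observed scores.
\begin{theorem}\label{thm:maps}
Under Assumption~\ref{asm:slope} and with $\lambda=1/L$,
\begin{equation}\label{eq:in1}
\|\vartheta_m(V)-\vartheta^*(Z)\|_m\le L\|V-Z\|_m+5\rho_m.
\end{equation}
Without that assumption and with $\lambda=0$, for all non-decreasing $g_s:[0,1]\to[0,1]$,
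\begin{equation}\label{eq:in2}
\|\vartheta_m(V)-\vartheta^*(Z)\|_m\le2\|g(V)-\vartheta^*(Z)\|_m+\|V-Z\|_m+2\rho_m.
\end{equation}
\end{theorem}
Section~\ref{sec:stab} gives the stability inequality behind \eqref{eq:in1}. Section~\ref{sec:sampling} bounds $\rho_m$ and passes from observed points to new ones.

\subsection{Stability of the Quadratic Program}\label{sec:stab}
\begin{definition}
A pair $(G_:,H_:)$ of families of bounded non-decreasing functions on $(0,1)$ is \emph{admissible} if the function $R=(1-\lambda)^{-1}\sum_sw_sH_s$ satisfies, for every $s$,
\[
\ip{G_s}{h}\le\ip{R}{h}\ \text{ for all bounded non-decreasing }h,\qquad\ip{G_s}{H_s}=\ip{R}{H_s}.
\]
We call $\lambda G_s+H_s$ its input and $G_s$ its output.
\end{definition}
Any bounded non-decreasing $H_:$ forms an admissible pair with $G_s=R$. In particular, for $\lambda=1/L$, Assumption~\ref{asm:slope} makes $(\bar Q,\,Q_s-\lambda\bar Q)$ admissible. Its input is $Q_s$ and its output is $\bar Q$. The weight $1-\lambda$ in \eqref{eq:qp} is chosen so that the estimator is admissible too.
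\begin{lemma}\label{lem:kkt}
If $G_:$ solves \eqref{eq:qp} and $H_s=\hat Q_s-\lambda G_s$, then $(G_:,H_:)$ is admissible.
\end{lemma}
\begin{proposition}\label{prop:stab}
Let $\lambda=1/L$, let $(G_:,H_:)$ and $(G'_:,H'_:)$ be admissible, and let each $(U_s,U_s')$ be any coupling of two uniform variables on $(0,1)$. Then
\[
\sum_sw_s\E\big(G_s(U_s)-G'_s(U'_s)\big)^2\le L^2\sum_sw_s\E\big((\lambda G_s+H_s)(U_s)-(\lambda G'_s+H'_s)(U'_s)\big)^2.
\]
\end{proposition}
Arbitrary couplings are needed because the base regressor may rank individuals incorrectly.

\subsection{Error Analysis for Sampling}\label{sec:sampling}
Monotonicity alone suffices to pass from empirical to population error with leading factor one.
\begin{proposition}\label{prop:gen}
For each $s$, let $(V_{s,i},T_{s,i})$, $i\in[m_s]$, be i.i.d.\ with a law $P_s$ on $[0,1]^2$. Let $g_s:[0,1]\to[0,1]$ be random non-decreasing maps, which may depend on these data. Then
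\[
\Big(\E\sum_sw_s\int(g_s(v)-t)^2\,P_s(dv,dt)\Big)^{1/2}\le\|g(V)-T\|_m+2\Big(\sum_s\frac{w_s}{m_s}\Big)^{1/2}.
\]
\end{proposition}
\begin{lemma}\label{lem:w2}
Under Assumption~\ref{asm:poincare}, $\E\,W_2^2(\nu_{t,k},\nu_t)\le C(p,K)\,r_p(k)$ for all $t\in[M]$ and $k\ge1$. Hence $\rho_m^2\le C(p,K)\,\cR_p(m)$.
\end{lemma}

\section{Lower Bound}\label{sec:lower}
We prove \eqref{eq:lower} by turning a fair algorithm into a conventional one. The true score is a $\Lambda$-Lipschitz function of $\bar f_s^*(X^{(s)})$. It can therefore be recovered by a one-dimensional regression of the outcome on the fair prediction, which costs $m_s^{-2/3}$.

The next theorem shows that each term of Theorem~\ref{thm:main} is necessary.
\begin{theorem}\label{thm:sharp}
Fix $p\in[1,\infty]$ and $K>0$. Each of the following models can be chosen to satisfy Assumption~\ref{asm:poincare}.
\begin{enumerate}
\item[(a)] Let $M$ and $w_:$ be arbitrary, labeled so that $w_1=w_{\min}$, and let $a>w_1$. There is a model with $\fE_n(\cP)=a^2\cE_n(\cP)$ for all $n$, and $\cE_n(\cP)\sim cn_1^{-1/3}$ for some $c>0$. It satisfies Assumption~\ref{asm:slope} with $L=a$ if $a>1$, and with $\Lambda=1/a$ if $a<1$.
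\item[(b)] Let $M$, $w_:$ and $L=\Lambda>1$ be arbitrary. There are a model satisfying Assumption~\ref{asm:slope} and $c=c(p,K,L)>0$ such that, for all $n$ and all integers $N\ge1$,
\[
\cE_n(\cP)=0,\qquad\fE_n(\cP)\ge c\,r_p(N)\sum_{s:\,n_s\le N}w_s(1-w_s)^2.
\]
\item[(c)] Let $M=2$, $w_1=w_2=1/2$ and $L=\Lambda>1$. There are a model satisfying Assumption~\ref{asm:slope} and $c>0$ such that $\fE_n(\cP)=0$ and $\cE_n(\cP)\ge c|n|^{-2/3}$ whenever $|n|\ge1$.
\end{enumerate}
\end{theorem}
In (a), take $n_s=k$ and $m_s=\lceil k^{5/6}\rceil$. Both remainders are then negligible. So the factor $L$ cannot be decreased for any $L>1$, and the factor $\Lambda^{-1}$ cannot be increased for any $\Lambda\in(1,1/w_{\min})$.

In (b), the choices $N=n_s$ and \eqref{eq:upper} give $\fE_n(\cP)\asymp\cR_p(n)$ for fixed weights. The constants are uniform in $M$ and $w_:$ when the groups have equal sizes and $\max_sw_s\le1/2$. In particular, the logarithm for $p=2$ cannot be removed. Part (c), with $m=n$, shows that the exponent $2/3$ in \eqref{eq:lower} is optimal. These are worst-case statements, and a particular model may have smaller remainders.

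\begin{remark}[The pooled lower bound]\label{rem:pooled}
Suppose that $(\mu,\dots,\mu)\in\cP$ for every $\mu\in\cP_1$. On such tuples $\bar f_s^*=f_1^*$, so estimating $f_1^*$ by $\sum_sw_s\bar f_{n,s}$ and using convexity gives $\cE_{|n|}(\cP_1)\le\fE_n(\cP)$. This is the argument of \cite{fukuchi25}, and it complements \eqref{eq:lower} at rates faster than $n^{-2/3}$. The presence of these tuples must be assumed, as it does not follow from the permutation invariance invoked there. Indeed, the model in (c) is permutation invariant, has a single feature law and a convex class of regression functions, and has zero fair minimax error.
\end{remark}

\section{Related Work: Post-Processing and Transport Map Estimation}
The closest work is \cite{fukuchi25}, from which we take the problem and the idea of comparing the two minimax errors. Chzhen et al.~\cite{chzhen20} bound the mean absolute error of quantile matching. Their sampling term is already parametric, but they assume score densities bounded above and below and sub-Gaussian deviations of the base regressor. Chzhen and Schreuder~\cite[Section~7]{chzhen22} give fairness and risk guarantees for a randomized rank-based rule and leave their optimality open. Feng et al.~\cite{feng26} cover general losses. For a $k$-times differentiable target quantile function, their bound involves the base error raised to the power $(2k+1)/(2k+3)$. Wang et al.~\cite{wang26} study approximate parity. We know of no earlier bound with the optimal leading factor.

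For transport between two measures, entropy-based analyses include \cite{hutter21,divol22}. Stability inequalities that reduce the estimation of a smooth map to the estimation of measures in $W_2$ appear in \cite{manole24,bala25}, and our removal of the entropy term follows this principle. Lipschitz constraints on estimated transport maps were used by Paty et al.~\cite{paty20}.

Proposition~\ref{prop:stab} has classical antecedents. Fair regression is a metric projection onto a non-convex set~\cite{legouic20}, and such projections are Lipschitz where the normal segments can be extended, as in Federer's theory of reach~\cite{federer59}. Extendible geodesics play a similar role for barycenters~\cite{ahidar20}. Writing the input as $\lambda G+H$ is modeled on the Yosida approximation of a monotone operator~\cite{bauschke17}. Our contribution is the program \eqref{eq:qp}, which makes this stability available for arbitrary predictions, and its statistical analysis. Lemma~\ref{lem:w2} combines a bound of Bobkov and Ledoux~\cite{bobkov19} with the test-function argument behind Muckenhoupt's criterion~\cite{muckenhoupt72}.

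\section{Conclusion}
Up to remainders whose worst-case orders we have determined, demographic parity multiplies the minimax regression error by a factor between $\Lambda^{-2}$ and $L^2$, and both extremes occur. The upper bound is achieved by solving one quadratic program on unlabeled data, however rough the Lipschitz transport maps are. We leave open whether the factor $L^2$ can be attained without knowing $L$.

\appendix
\section{Missing Proofs}\label{sec:proofs}
\subsection{Proofs for Section~\ref{sec:maps}}
Let $\Gamma$ be the empirical quantile function of $k$ independent uniform variables on $(0,1)$. For bounded $h$, define the seminorm
\[
[h]_k=\big(\E\|h\circ\Gamma-h\|^2\big)^{1/2}.
\]
The function $Q_t\circ\Gamma$ is the empirical quantile function of a sample from $\nu_t$, so $[Q_t]_k^2=\E\,W_2^2(\nu_{t,k},\nu_t)$.

\subsubsection{Proof of Theorem~\ref{thm:maps}}
\begin{proof}
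For a family of random functions, write $\tn{h_:}^2=\sum_sw_s\E\|h_s\|^2$. Let $\Gamma_s$ be the empirical quantile function of the uniform variables $F_s(Z_{s,i})$. Almost surely, $Z_{s,i}=Q_s(F_s(Z_{s,i}))$. Put $a_s=\bar Q\circ\Gamma_s-\bar Q$. Since $[\bar Q]_k\le\max_t[Q_t]_k$,
\begin{equation}\label{eq:rho}
\tn{a_:}\le\rho_m,\qquad\tn{Q_:\circ\Gamma_:-Q_:}\le\rho_m.
\end{equation}

\emph{Proof of \eqref{eq:in1}.} The function $H_s^*=Q_s-\lambda\bar Q$ is non-decreasing by Assumption~\ref{asm:slope}. Put $b_s=H^*_s\circ\Gamma_s-H^*_s$ and $\bar b=\sum_sw_sb_s$. The functions $\lambda a_s$ and $b_s$ have the same sign at each point, and their sum is $Q_s\circ\Gamma_s-Q_s$. Hence $\tn{b_:}\le\rho_m$, and $\E\|\bar b\|^2\le\rho_m^2$ by convexity.

We compare the solution of \eqref{eq:qp} with the pair
\[
H'_s=\lambda H_s^*+(1-\lambda)H^*_s\circ\Gamma_s=H^*_s+(1-\lambda)b_s,\qquad
G'_s=\frac1{1-\lambda}\sum_tw_tH'_t=\bar Q+\bar b.
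\]
This pair is admissible, because each $H'_s$ is non-decreasing and each $G_s'$ equals the associated function $R$.

Condition on the data and fix $s$. Let $\pi(i)$ and $\pi'(i)$ be the ranks of $V_{s,i}$ and $Z_{s,i}$ in their samples, with ties broken by index. Draw independent uniform variables $I\in[m_s]$ and $\xi\in(0,1)$, and put
\[
U_s=\frac{\pi(I)-\xi}{m_s},\qquad U'_s=\frac{\pi'(I)-\xi}{m_s}.
\]
Both are uniform on $(0,1)$, and
\[
V_{s,I}=\hat Q_s(U_s),\qquad Z_{s,I}=(Q_s+\lambda a_s+b_s)(U'_s),\qquad\vartheta^*_s(Z_{s,I})=(\bar Q+a_s)(U'_s).
\]
It follows that
\begin{align*}
(\lambda G_s'+H_s')(U_s')&=Z_{s,I}+\lambda(\bar b-b_s-a_s)(U'_s),\\
G'_s(U'_s)&=\vartheta^*_s(Z_{s,I})+(\bar b-a_s)(U'_s).
\end{align*}
By Lemma~\ref{lem:kkt}, we may apply Proposition~\ref{prop:stab}. Averaging over the data and using Minkowski's inequality gives
\[
\Big(\sum_sw_s\E\big(G_s(U_s)-\vartheta_s^*(Z_{s,I})\big)^2\Big)^{1/2}\le L\big(\|V-Z\|_m+3\lambda\rho_m\big)+2\rho_m.
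\]
Finally, $\vartheta_{m,s}(V_{s,I})$ is $G_s(U_s)$ clipped to $[0,1]$, and clipping does not increase the distance to $\vartheta_s^*(Z_{s,I})\in[0,1]$. Since $L\lambda=1$, this proves \eqref{eq:in1}.

\emph{Proof of \eqref{eq:in2}.} Now $G_s$ is the orthogonal projection of $\hat Q$ onto the functions constant on cells, and $g_s\circ\hat Q_s$ is such a function. Therefore
\[
\|G_s-g_s\circ\hat Q_s\|\le\|\hat Q-g_s\circ\hat Q_s\|\le\|\hat Q-\bar Q\|+\|a_s\|+\|\bar Q\circ\Gamma_s-g_s\circ\hat Q_s\|.
\]
The last term compares the sorted versions of $(\vartheta_s^*(Z_{s,i}))_i$ and $(g_s(V_{s,i}))_i$, so it is at most their unsorted root mean square distance. Convexity, sorting and \eqref{eq:rho} also give
\[
\big(\E\|\hat Q-\bar Q\|^2\big)^{1/2}\le\tn{\hat Q_:-Q_:}\le\|V-Z\|_m+\rho_m.
\]
Thus $\|\vartheta_m(V)-g(V)\|_m\le\|V-Z\|_m+2\rho_m+\|g(V)-\vartheta^*(Z)\|_m$. The triangle inequality finishes the proof.
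\end{proof}

\subsubsection{Proofs of Lemma~\ref{lem:kkt} and Proposition~\ref{prop:stab}}
\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
Each $H_s$ is non-decreasing by feasibility, and hence so is $R=(\hat Q-\lambda\bar G)/(1-\lambda)$. The derivative of the objective when $G_s$ moves in a direction $\phi$ is
\[
2w_s\ip{\bar G-\hat Q+(1-\lambda)(G_s-\bar G)}{\phi}=2w_s(1-\lambda)\ip{G_s-R}{\phi}.
\]
Therefore
\begin{equation}\label{eq:foc}
\ip{G_s-R}{\phi}\ge0\quad\text{whenever }G_s+\epsilon\phi\text{ is feasible for all small }\epsilon>0.
\end{equation}

Let $z_j$, $t_j$ and $R_j$ be the value of $\hat Q_s$, the value of $G_s$, and the average of $R$ on the $j$th cell. The constraints read $\lambda(t_{j+1}-t_j)\le z_{j+1}-z_j$. Suppose $t_j>t_{j+1}$. Then the $j$th constraint is slack, so slightly decreasing $t_j$ is feasible, and so is slightly increasing $t_{j+1}$. By \eqref{eq:foc}, $t_j\le R_j\le R_{j+1}\le t_{j+1}$, a contradiction. Thus $G_s$ is non-decreasing.

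Let $h$ be bounded and non-decreasing, and let $\tilde h$ be its cell-wise average. Then $\tilde h$ is non-decreasing, so $\phi=-\tilde h$ is a feasible direction. Hence
\[
\ip{G_s}{h}=\ip{G_s}{\tilde h}\le\ip{R}{\tilde h}\le\ip{R}{h}.
\]
The last step holds because two non-decreasing functions have non-negative covariance on each cell.

The direction $\phi=H_s$ is also feasible, as it replaces $H_s$ by $(1-\lambda\epsilon)H_s$. This gives the reverse inequality for $h=H_s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $A_s=G_s(U_s)-G'_s(U'_s)$ and $B_s=H_s(U_s)-H'_s(U'_s)$, and let $R,R'$ be the functions associated with the two pairs. By \eqref{eq:rearr} and admissibility,
\[
\E[G_s(U_s)H'_s(U'_s)]\le\ip{G_s}{H'_s}\le\ip{R}{H'_s},\qquad
\E[G'_s(U'_s)H_s(U_s)]\le\ip{G'_s}{H_s}\le\ip{R'}{H_s}.
\]
The other two terms of $\E[A_sB_s]$ equal $\ip{R}{H_s}$ and $\ip{R'}{H'_s}$. Consequently,
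\[
\sum_sw_s\E[A_sB_s]\ge\sum_sw_s\ip{R-R'}{H_s-H'_s}=(1-\lambda)\|R-R'\|^2\ge0.
\]
Expanding the square gives $\sum_sw_s\E(\lambda A_s+B_s)^2\ge\lambda^2\sum_sw_s\E A_s^2$, which is the claim.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:gen}}
\begin{proof}
Let $P$ be any law on $\mathbb R$, let $P_k$ be the empirical measure of $k$ independent draws, and let $\eta\in(0,1)$. We first show that
\begin{equation}\label{eq:chain}
\E\sup_B\big((1-\eta)P(B)-P_k(B)\big)\le\frac1{2\eta k},
\end{equation}
where $B$ ranges over the open and closed lower half-lines.

Generate the sample by applying the quantile function of $P$ to uniform variables with order statistics $U_{(1)}\le\dots\le U_{(k)}$, and set $U_{(k+1)}=1$. The preimage of $B$ is an initial segment of $(0,1)$ of length $P(B)$. So the supremum is at most
\[
\max_{0\le i\le k}\big((1-\eta)U_{(i+1)}-i/k\big).
\]
Write $U_{(i)}=S_i/S_{k+1}$, where the $S_i$ are partial sums of independent standard exponential variables. These ratios are independent of $S_{k+1}$, so the conditional mean of $S_i$ given the ratios is $(k+1)U_{(i)}$. By Jensen's inequality, the left side of \eqref{eq:chain} is at most
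\[
\frac1{k+1}\,\E\sup_{i\ge0}\big((1-\eta)S_{i+1}-i\big).
\]
Kingman's inequality~\cite{kingman62} states that a random walk started at zero, with i.i.d.\ steps of mean $-\eta<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\eta)$. Our walk starts at $(1-\eta)S_1$ and has $\sigma=1-\eta$. The expectation above is thus at most
\[
(1-\eta)+\frac{(1-\eta)^2}{2\eta}=\frac{1-\eta^2}{2\eta},
\]
which proves \eqref{eq:chain}.

Next, for $g(v),t\in[0,1]$,
\[
(g(v)-t)^2=2\iint_{0<a<b<1}\big(\ind\{t\le a,\ g(v)\ge b\}+\ind\{t\ge b,\ g(v)\le a\}\big)\,da\,db.
\]
Fix $a<b$. Define a variable $\Xi$ to be $-v$ if $t\le a$, and $2$ otherwise. For every non-decreasing $g$, the first event has the form $\{\Xi\in B\}$ for a lower half-line $B$. The same holds for the second event, with the variable equal to $v$ if $t\ge b$, and $2$ otherwise. Neither variable depends on $g$, so \eqref{eq:chain} controls both events uniformly in $g$.

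Let $x$ be the left side of the proposition, $y=\|g(V)-T\|_m$, and $\kappa^2=\sum_sw_s/m_s$. The measure $2\,da\,db$ has total mass one. Integrating and summing over the groups therefore gives
\[
(1-\eta)x^2\le y^2+\kappa^2/\eta.
\]
If $x\le2\kappa$, there is nothing to prove. Otherwise take $\eta=\kappa/x$ to get $(x-2\kappa)^2\le x^2-2\kappa x\le y^2$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:w2}}
\begin{proof}
Write $\nu=\nu_t$ and $Q=Q_t$. We use two bounds for a bounded non-decreasing function $h$.

First, \cite[Theorem~5.1]{bobkov19} states that a law with distribution function $F$ and density $DF$ has expected squared $W_2$ distance at most $\frac2{k+1}\int_{\{0<F<1\}}F(1-F)/DF$ from its empirical measure. For absolutely continuous $h$, apply this to the law with quantile function $h(u)+\epsilon u$, change variables, and let $\epsilon\to0$. This gives
\begin{equation}\label{eq:l2}
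[h]_k^2\le\frac2k\int_0^1u(1-u)(Dh(u))^2\,du.
\end{equation}
Second, suppose the measure $dh$ has mass $\ell$ and is carried by $\{u:u(1-u)\le\omega\}$. Let $\hat F$ be the uniform empirical distribution function. The set of $u$ for which a given $v$ lies between $u$ and $\Gamma(u)$ has length $|\hat F(v)-v|$. Therefore
\begin{equation}\label{eq:l1}
[h]_k^2\le\ell\,\E\int_0^1|h\circ\Gamma-h|\,du=\ell\int\E|\hat F(v)-v|\,dh(v)\le\ell^2\sqrt{\omega/k}.
\end{equation}
With $h=Q$, this settles $p=\infty$. From now on, $p<\infty$.

\emph{Dyadic blocks.} Put $b_j=2^{-j-1}$ and $I_j=(b_j,2b_j]$ for $j\ge1$. We call these intervals and their reflections about $1/2$ \emph{blocks}. We claim that $Q$ is absolutely continuous and that $q=DQ$ satisfies
\begin{equation}\label{eq:block}
\|q\|_{L^{p'}(I)}\le2K|I|^{-1/p}\quad\text{for every block }I.
\end{equation}
Partition the closure of $I$ by points $u_0<\dots<u_N$, and take numbers $c_i\ge0$. Let $g$ be continuous, with slope $c_i$ on $[Q(u_{i-1}),Q(u_i)]$ and slope zero elsewhere. Then $g$ is constant on two half-lines of $\nu$-mass at least $|I|$ each, and its two values there differ by $S=\sum_ic_i(Q(u_i)-Q(u_{i-1}))$. Assumption~\ref{asm:poincare} gives
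\[
\tfrac12|I|^{1/p}S\le K\Big(\sum_ic_i^p(u_i-u_{i-1})\Big)^{1/p}.
\]
Taking $c_i\in\{0,1\}$ proves absolute continuity on each closed block, and hence on $(0,1)$, since $Q$ is monotone and bounded. Duality then gives \eqref{eq:block}.

\emph{The case $1\le p\le2$.} Let $J=\lceil\log_2(2k)\rceil$. Write $Q=Q^{\rm in}+Q^{\rm out}$, where $DQ^{\rm in}$ is the restriction of $q$ to the $2J$ blocks of index at most $J$. By \eqref{eq:l1} with $\omega=1/k$, we have $[Q^{\rm out}]_k^2\le1/k$. Put $\ell_I=\int_Iq$, so that $\sum_I\ell_I\le1$. H\"older's inequality gives $\int_Iq^2\le\ell_I^{2-p}\|q\|^p_{L^{p'}(I)}$. Since $u(1-u)\le2|I|$ on $I$, \eqref{eq:l2} and \eqref{eq:block} yield
\[
[Q^{\rm in}]_k^2\le\frac{4(2K)^p}k\sum_I\ell_I^{2-p}\le\frac{4(2K)^p(2J)^{p-1}}k,
\]
where the sum is over these $2J$ blocks. This proves the claim for $p\le2$.

\emph{The case $2<p<\infty$.} Fix a block $I$ of length $b$, and put $A=2Kb^{-1/p}$ and $\delta=2\sqrt{b/k}$. Split $q$ on $I$ at the level $y=A\delta^{-1/p'}$. Since $1<p'<2$, \eqref{eq:block} gives
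\begin{align*}
\|q\ind\{q>y\}\|_{L^1(I)}&\le A^{p'}y^{1-p'}=A\delta^{1/p},\\
\|q\ind\{q\le y\}\|_{L^2(I)}&\le A^{p'/2}y^{1-p'/2}=A\delta^{1/p-1/2}.
\end{align*}
Apply \eqref{eq:l1} to a primitive of the first part and \eqref{eq:l2} to a primitive of the second. A primitive $Q^I$ of $q\ind_I$ then satisfies
\[
[Q^I]_k\le2A\delta^{1/2+1/p}\le8K\,b^{1/4-1/(2p)}\,k^{-1/4-1/(2p)}.
\]
The exponent of $b$ is positive, so these bounds are summable over the blocks. Minkowski's inequality gives $[Q]_k\le\sum_I[Q^I]_k\le C(p,K)\sqrt{r_p(k)}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}
\begin{proof}[Proof of Corollary~\ref{cor:oracle} and of \eqref{eq:upper}]
Set $V_{s,i}=f_s(X_i^{(s)})$, $Z_{s,i}=f^*_s(X_i^{(s)})$ and $T_{s,i}=\vartheta_s^*(Z_{s,i})$. By Theorem~\ref{thm:bayes}, $T_{s,i}=\bar f_s^*(X_i^{(s)})$. Hence $\|V-Z\|_m=d(f_:,f^*_:)$, and $\|g(V)-T\|_m=d(g_:\circ f_:,\bar f_:^*)$ for fixed $g_:$. Proposition~\ref{prop:gen} gives
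\[
\sqrt{\E\,d^2(\bar f_:,\bar f^*_:)}\le\|\vartheta_m(V)-\vartheta^*(Z)\|_m+2\Big(\sum_s\frac{w_s}{m_s}\Big)^{1/2}.
\]
Both parts of the corollary now follow from Theorem~\ref{thm:maps}, Lemma~\ref{lem:w2} and $1/k\le r_p(k)$.

To obtain \eqref{eq:upper}, apply part (i) conditionally on the labeled sample and use Minkowski's inequality. Then take the supremum over $\cP$ and the infimum over base learners.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loo}]
Fix a base learner for sample sizes $n$, let $\epsilon^2$ be its risk under $\mu_:$, and put $m=n+1$. Let $V_{s,i}$ be its prediction at $X_i^{(s)}$ when it is trained without observation $i$ of group $s$ and without the last observation of each other group. With $Z_{s,i}=f_s^*(X_i^{(s)})$, we have $\|V-Z\|_m=\epsilon$.

Solve \eqref{eq:qp} with $\lambda=1/L$. Theorem~\ref{thm:maps} allows dependent scores, and $\vartheta_{m,s}$ is $L$-Lipschitz, so
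\[
\|\vartheta_m(Z)-\vartheta^*(Z)\|_m\le2L\epsilon+5\rho_m.
\]
Proposition~\ref{prop:gen}, applied to the i.i.d.\ pairs $(Z_{s,i},\vartheta^*_s(Z_{s,i}))$, and Lemma~\ref{lem:w2} give
\[
\sqrt{\E\,d^2(\vartheta_{m,:}\circ f^*_:,\bar f_:^*)}\le2L\epsilon+C\sqrt{\cR_p(m)}.
\]
Return $\vartheta_{m,:}\circ f_{n,:}$, where $f_{n,:}$ is trained on the first $n_s$ observations of each group. By the Lipschitz property, replacing $f^*_:$ by $f_{n,:}$ adds at most $L\epsilon$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}
\subsubsection{Proof of the lower bound in Theorem~\ref{thm:main}}
\begin{proof}
By the left inequality of Assumption~\ref{asm:slope}, the map $\bar Q(u)\mapsto Q_s(u)$ extends to a $\Lambda$-Lipschitz function $\psi_s$ on $[0,1]$. It satisfies $f_s^*=\psi_s\circ\bar f_s^*$ almost everywhere.

Run any algorithm on $n$ observations, and condition on its output $\bar f_{n,:}$. We apply the partitioning estimate~\cite[Chapter~4]{gyorfi02} to the remaining observations. Divide $[0,1]$ into $k_s=\lceil m_s^{1/3}\rceil$ equal intervals, and call their preimages under $\bar f_{n,s}$ bins. On each bin, let $\theta_s$ be the conditional mean of $Y^{(s)}$. Let $\hat\theta_s$ be the average outcome of those among the $m_s$ fresh observations that fall in the bin, or $1/2$ if there are none.

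The function $\theta_s$ is the $L^2(\mu_{X,s})$ projection of $f^*_s$ onto the functions constant on bins. Comparing it with $\psi_s$ evaluated at the midpoints of the intervals gives
\[
\|\theta_s-f_s^*\|_{L^2(\mu_{X,s})}\le\Lambda\|\bar f_{n,s}-\bar f^*_s\|_{L^2(\mu_{X,s})}+\frac\Lambda{2k_s}.
\]
Consider a bin of probability $\pi>0$ that receives $N$ observations. Given $N$, the mean squared difference between $\hat\theta_s$ and $\theta_s$ on it is at most $1/(4\max\{N,1\})\le1/(2(N+1))$. For binomial $N$, we have $\E[1/(N+1)]\le1/(m_s\pi)$. Summing over the bins gives
\[
\E\|\hat\theta_s-\theta_s\|^2_{L^2(\mu_{X,s})}\le\frac{k_s}{2m_s}\le m_s^{-2/3}.
\]
By Minkowski's inequality over the groups and both samples,
\[
\sqrt{\E\,d^2(\hat\theta_:,f^*_:)}\le\Lambda\sqrt{\E\,d^2(\bar f_{n,:},\bar f_:^*)}+\Big(\frac\Lambda2+1\Big)\Big(\sum_sw_sm_s^{-2/3}\Big)^{1/2}.
\]
Take the supremum over $\cP$ and the infimum over algorithms, and divide by $\Lambda>1$.
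\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sharp}}
We use two elementary facts about Assumption~\ref{asm:poincare}. The uniform law on an interval of length $\ell$ satisfies it with constant $\ell$. Multiplying a law by a density whose maximum is at most three times its minimum multiplies the constant by at most three.

We also use the following form of Assouad's lemma~\cite{tsybakov09}. Let data laws and targets $\theta_\sigma$ be indexed by sign vectors $\sigma$, and suppose the loss is at least $\sum_i\|\hat\theta-\theta_\sigma\|_i^2$ for fixed seminorms $\|\cdot\|_i$. Suppose that flipping sign $i$ always moves the target by at least $\sqrt{\Delta_i}$ in $\|\cdot\|_i$, and moves the data law by at most $1/2$ in Kullback--Leibler divergence. Then
\begin{equation}\label{eq:assouad}
\text{the minimax risk is at least }\frac18\sum_i\Delta_i.
\end{equation}
Indeed, two neighboring laws share mass at least $1/2$ by Pinsker's inequality, and their $i$th losses always sum to at least $\Delta_i/2$. Averaging over $\sigma$ gives \eqref{eq:assouad}.

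\begin{proof}[Proof of (a)]
In every group, let the feature be $(j,u)$, where $j\ge1$ has probabilities $\pi_j=Aj^{-3/2}$ with normalizing constant $A$, and $u$ is independent and uniform on $[-1,1]$. The outcomes are noiseless. For an unknown sign sequence $\sigma$, set
\[
f_1^*(j,u)=\tfrac12+h\sigma_ju,\qquad f_s^*(j,u)=\tfrac12+h'u\quad(s\ge2),\qquad h'=\frac{a-w_1}{1-w_1}\,h.
\]
The score laws are uniform. For small $h>0$, they lie in $[0,1]$ and satisfy Assumption~\ref{asm:poincare}. Their barycenter is uniform with half-width $w_1h+(1-w_1)h'=ah$. Thus $\vartheta_1^*$ has slope $a$. The other maps have slope $a(1-w_1)/(a-w_1)$, which is below one if $a>1$ and above one if $a<1$. This verifies the statements about $L$ and $\Lambda$.

We have $\bar f_1^*(j,u)=\frac12+ah\sigma_ju$, and both $f_s^*$ and $\bar f_s^*$ are known for $s\ge2$. Almost surely, the data reveal exactly those $\sigma_j$ whose index occurs in the sample of group 1. Under independent uniform signs, the Bayes estimator replaces the other signs by zero. Its risk does not depend on $\sigma$, so it is minimax. Hence
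\[
\cE_n(\cP)=\frac{w_1h^2}3\sum_j\pi_j(1-\pi_j)^{n_1},\qquad\fE_n(\cP)=a^2\cE_n(\cP).
\]
Substituting $j=n_1^{2/3}x$ and using dominated convergence, the sum is asymptotic to $n_1^{-1/3}\int_0^\infty Ax^{-3/2}\exp(-Ax^{-3/2})\,dx$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\mathcal X=[0,1]$, and let $Y^{(s)}$ be Bernoulli with mean $X^{(s)}$. Let $\cP$ contain all such tuples whose feature laws have densities and satisfy both assumptions. Then $f_s^*(x)=x$ is known, so $\cE_n(\cP)=0$. We construct a hard subfamily in which several narrow ranges of quantile levels are stretched over long intervals of scores.

\emph{Parameters.} If $p\le2$, put $J=\lceil\ln(eN)\rceil$ and $\theta=J^{-p}$. If $p>2$, put $J=1$ and $\theta=N^{-1/2}$. Let $\ell=\theta^{1/p}$, and recall $b_j=2^{-j-1}$ and $I_j=(b_j,2b_j]$. In both cases, for a universal $c_0\in(0,1/4]$,
\begin{equation}\label{eq:params}
J\ell\le1,\qquad Nb_J\theta^2\ge c_0,\qquad\frac{J\ell^2}{\theta N}\ge r_p(N).
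\end{equation}
For $p\le2$, the middle bound follows from $2^J\le4N^{\ln2}$ and $\theta^2\ge J^{-4}$.

\emph{Base law.} Let $c_j$ be the midpoint of $I_j$ for $j\ge1$, and let $a\in(0,1/5]$. Define
\[
q(u)=a\Big(1+\ind\{j\le J\}\,\frac\ell{\theta b_j}\,e^{-|u-c_j|/(\theta b_j)}\Big)\quad(u\in I_j),\qquad q(1-u)=q(u),
\]
and $Q(u)=\frac12+\int_{1/2}^uq$. Since $\int_0^{1/2}q\le a(\frac12+2J\ell)\le\frac12$, the function $Q$ is the quantile function of a law on $[0,1]$ with a density. On $I_j$, the function $\ln q$ is $1/(\theta b_j)$-Lipschitz.

For $p<\infty$, we have $b_j^{1/p}\|q\|_{L^{p'}(I_j)}\le a(b_j+2\ell\theta^{-1/p})\le3a$. Let $g$ be Lipschitz. Integrating $D(g\circ Q)=(Dg\circ Q)\,q$ from $u$ to $1/2$ and applying H\"older's inequality on each block gives
\[
\|g\circ Q-g(\tfrac12)\|_{L^p(I_j)}\le3a\sum_{i\le j}2^{-(j-i)/p}\|Dg\circ Q\|_{L^p(I_i)}.
\]
The same holds on the reflected blocks. By Young's convolution inequality, the base law satisfies Assumption~\ref{asm:poincare} with constant $3a/(1-2^{-1/p})$. Choose $a=a(p,K)$ so that this is at most $K/3$. For $p=\infty$, take $a=1/5$.

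\emph{Perturbations.} Let $\tau\in(0,1/8]$. For $j\le J$, put $\delta_j=\tau\sqrt{c_0b_j/N}$, so that $\delta_j\le\tau\theta b_j$ by \eqref{eq:params}. Let $h_j$ be the tent function on $I_j$ with height $\delta_j$ at $c_j$. Its slopes have magnitude $2\delta_j/b_j\le2\tau$. For $\sigma\in\{-1,0,1\}^J$, define
\[
\Psi_\sigma(v)=v+\sum_{j\le J}\sigma_jh_j(v).
\]
This is a distribution function on $[0,1]$ that maps each block onto itself and has density in $[1-2\tau,1+2\tau]$. Let $\nu^\sigma$ be the image of this distribution under $Q$. Its density relative to the base law lies in $[1/2,3/2]$, so it satisfies Assumption~\ref{asm:poincare}.

The quantile function of $\nu^\sigma$ is $Q^\sigma=Q\circ\Psi_\sigma^{-1}$. Since $|\Psi_\sigma^{-1}(u)-u|\le\delta_j$ on $I_j$, the Lipschitz bound on $\ln q$ gives
\begin{equation}\label{eq:ratio}
\frac{e^{-\tau}}{1+2\tau}\le\frac{DQ^\sigma}{q}\le\frac{e^\tau}{1-2\tau}\quad\text{almost everywhere}.
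\end{equation}
Choose $\tau=\tau(L)$ so that these bounds lie in $[L^{-1/2},L^{1/2}]$. Every tuple of the laws $\nu^\sigma$ then satisfies Assumption~\ref{asm:slope}. Give group $s$ the feature law $\nu^{\sigma^s}$, where $\sigma^s\in\{-1,1\}^J$ is unknown if $n_s\le N$, and $\sigma^s=0$ otherwise.

\emph{Divergence.} Flipping $\sigma^s_j$ changes the density of $\Psi_{\sigma^s}$ by $4\delta_j/b_j$ on $I_j$ only, and both densities are at least $1/2$. The $\chi^2$-divergence for one observation is therefore at most $32\delta_j^2/b_j\le1/(8N)$. The conditional law of the label is unchanged. As $n_s\le N$, the Kullback--Leibler divergence of the whole sample is at most $1/8$.

\emph{Separation.} By Theorem~\ref{thm:bayes},
\[
\bar f^*_s(Q(v))=w_sQ(v)+\sum_{t\ne s}w_tQ^{\sigma^t}\big(\Psi_{\sigma^s}(v)\big).
\]
For $v\in I_j$, flipping $\sigma_j^s$ exchanges the arguments $v-h_j(v)$ and $v+h_j(v)$, which both lie in $I_j$. Between them, \eqref{eq:ratio} and the Lipschitz bound on $\ln q$ give
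\[
DQ^{\sigma^t}\ge\frac{e^{-2\tau}}{1+2\tau}\,q(v)\ge\frac{q(v)}2.
\]
So $\bar f_s^*(Q(v))$ changes by at least $(1-w_s)h_j(v)q(v)$. When $|v-c_j|\le\theta b_j/4$, we have $h_j(v)\ge\delta_j/2$ and $q(v)\ge a\ell/(2\theta b_j)$. Hence
\[
\int_{I_j}h_j^2q^2\,dv\ge\frac{a^2\ell^2\delta_j^2}{32\,\theta b_j}=\frac{a^2\tau^2c_0}{32}\cdot\frac{\ell^2}{\theta N}.
\]
Finally, every regressor $\bar f_:$ satisfies
\[
d^2(\bar f_:,\bar f^*_:)\ge\sum_{s:\,n_s\le N}\sum_{j\le J}\frac{w_s}2\int_{I_j}\big(\bar f_s(Q(v))-\bar f^*_s(Q(v))\big)^2\,dv.
\]
Applying \eqref{eq:assouad} and then \eqref{eq:params} proves the claim with $c=a^2\tau^2c_0/512$.
\end{proof}

\begin{proof}[Proof of (c)]
Let the features be uniform on $[0,1]$, and let the outcomes be Bernoulli with means
\[
f_1^*(x)=\tfrac12+a\big(x+h(x)\big),\qquad f^*_2(x)=\tfrac12+a\big(x-h(x)\big).
\]
Here $a\in(0,1/4]$ and $\tau\in(0,1/2]$ are fixed, and $h$ ranges over the $\tau$-Lipschitz functions with $h(0)=h(1)=0$. Both regressors are increasing, so $Q_s=f_s^*$. It follows that $\bar f_s^*(x)=\frac12+ax$ for every $h$, and hence $\fE_n(\cP)=0$.

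The transport maps have slopes $1/(1\pm Dh)$, so Assumption~\ref{asm:slope} holds for small $\tau$. The score densities lie between $2/(3a)$ and $2/a$ on an interval of length $a$, so Assumption~\ref{asm:poincare} holds when $3a\le K$.

Divide $[0,1]$ into $N=\lceil|n|^{1/3}\rceil$ equal intervals. Take $h=\sum_j\sigma_jh_j$, where $h_j$ is the tent function with slopes $\pm\tau$ on the $j$th interval. Flipping $\sigma_j$ changes each regressor on that interval only, by $\Delta=a^2\tau^2/(3N^3)$ in squared $L^2$ norm. All Bernoulli means lie in $[1/2,3/4]$, so the Kullback--Leibler divergence of the samples is at most $\frac{16}3|n|\Delta\le\frac12$. By \eqref{eq:assouad},
\[
\cE_n(\cP)\ge\frac{N\Delta}8\ge\frac{a^2\tau^2}{96}\,|n|^{-2/3}.\qedhere
\]
\end{proof}

\end{document}
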